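# Distributed source identification for wave equations: the limits of gain tuning in a back-and-forth observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the back-and-forth observer of Chapouly and Mirrahimi, which recovers a harmonic source in a wave equation on $(0,1)$ from a boundary measurement on $(0,T)$. We assume exact data and a nonzero forcing frequency. The two gains may be chosen anew before each iteration, provided the change does not increase the Lyapunov function. For $T>2$ and sources in $H^2\cap H^1_0$, the best worst-case error after $n$ iterations, in the energy norm, has exact order $n^{-1/2}$. For $T=2$ the best decay exponent falls to $1/4$. Gains of order $\sqrt n$ attain both exponents, while fixed gains give half of each. We also characterize the convergent gain sequences when the oscillator of the observer is reset after each iteration.

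## 1. Introduction

In [2], Chapouly and Mirrahimi applied the back-and-forth method of Auroux and Blum [1] to the system

$$
\begin{cases}
u_{tt}-u_{xx}=q(x)\cos(\omega t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,\\
u(0,x)=u_t(0,x)=0,\\
y(t)=u_x(t,0),
\end{cases}\tag{1}
$$

where $\omega$ is known and $q$ is to be recovered from $y$. Their observer couples a wave equation to an oscillator through two positive gains. For $T\ge2$, fixed gains and $q\in H^2\cap H^1_0$, they obtain convergence in $H^1$ of the estimate $q_n$ produced by $n$ iterations. Their argument uses LaSalle's principle. It gives no rate and leaves the choice of the gains open.

The general theory gives exponential convergence under exact observability (Ramdani, Tucsnak and Weiss [3]). That hypothesis fails here, since the map from finite-energy states to outputs in $L^2$ is compact. Without it, Haine [4] proved strong convergence to the observable part of the state for skew-adjoint generators, and Brivadis, Andrieu, Serres and Gauthier [5] treated time-varying systems. The closest work on iteration-dependent gains is that of Aalto [6]. For exactly observable skew-adjoint systems, he shows that gains with $\sum\kappa_n=\infty$ and $\sum\kappa_n^2<\infty$ lead to the least-squares estimate. We know of no published rate for the observer of [2], nor of a lower bound valid for all its gains.

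We determine how much the choice of gains can achieve. Throughout, $\|\cdot\|$ is the $L^2$ norm and $m=\lceil T/2\rceil$.

**Claim 1.** *Let $\omega\neq0$ and $T\ge2$, and let the output be exact. Allow new gains $\alpha_n,\beta_n>0$ before each iteration, subject to the rule of Section 2 that the change does not increase the Lyapunov function.*

*(a) Whatever the gains, even if they depend on $q\in H^1_0$,*
$$\|q_n'-q'\|\ \ge\ \|q'\|-m|\omega|\sqrt n\,\|q\|.$$

*(b) For $q\in H^2\cap H_0^1$ with $\|q''\|\le1$, the worst-case energy norm of the error obeys the following bounds. In none of them can $O$ be replaced by $o$.*

| | $T=2$ | $T>2$ |
|---|---|---|
| any fixed gains | $O(n^{-1/8})$ | $O(n^{-1/4})$ |
| best sequence of gains | $O(n^{-1/4})$ | $O(n^{-1/2})$ |

*(c) If the oscillator is reset to zero after each iteration, a prescribed sequence of gains recovers every source in $H^1_0$ if and only if*
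$$\sum_n\frac{\alpha_n\beta_n}{(1+\alpha_n)^2(1+\beta_n)^2}=\infty .$$

**Remark 1.** The assumption $\omega\ne0$ is not stated in [2], but it is needed. When $\omega=0$, each backward sweep exactly undoes the forward evolution of the wave error, so $q_n=0$ for all $n$.

The lower bounds have a physical origin. At one reflection, the oscillator absorbs at most the fraction $\omega^2/\xi^2$ of the energy of a wave of frequency $\xi$, for all gains. This recalls Fano's limits on impedance matching [9].

The main difficulty is to attain the bounds, because iterations with different gains cannot be diagonalized together. We find a class of regular states that is preserved for every value of the gains, and we prove a decay estimate on it that is uniform as the gains grow. With fixed gains the error follows a Landweber iteration, whose spectral analysis is classical [7]. The pairing of direct and inverse estimates is borrowed from approximation theory [8].

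Section 2 reduces the error equations to a delay system. Section 3 proves Claim 1. Section 4 gives examples and discusses the scope of the results.

## 2. An equivalent delay problem

From now on $\omega\ne0$, $T\ge2$ and $q\in H^1_0(0,1)$. As observed in [2], $w=u_{tt}+\omega^2u$ solves the free Dirichlet wave equation with data $(q,0)$, and
$$y''+\omega^2y=w_x(\cdot,0),\qquad y(0)=y'(0)=0 .$$

Let $Y$ be the even $2T$-periodic extension of $y$. Iteration $n\ge0$ occupies the interval $(2nT,2(n+1)T)$. It consists of a forward sweep ($\sigma=1$) and a backward sweep ($\sigma=-1$), each of length $T$, of the observer

$$
\begin{cases}
\hat W^1_t=\sigma\hat W^2,\qquad \hat W^2_t=\sigma\hat W^1_{xx},\qquad \hat W^1(t,1)=0,\\
\hat W^1(t,0)=\alpha(\hat Z_1-Y)+\alpha\beta\big(\hat Z_3-\int_0^tY\big),\\
\hat Z_1'=\sigma\hat Z_2-\beta(\hat Z_1-Y),\\
\hat Z_2'=\sigma\big(-\omega^2\hat Z_1+\hat W^1_x(t,0)\big),\qquad \hat Z_3'=\hat Z_1 .
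\end{cases}\tag{2}
$$

The observer starts from zero, and $q_n=\hat W^1(2nT,\cdot)$. The gains $\alpha,\beta$ are called $\gamma_1,\gamma_2$ in [2].

A change of gains would in general make the boundary value jump, so the oscillator must be reinitialized. A **strategy** consists of positive gains $(\alpha_n,\beta_n)$, used in both sweeps of iteration $n$, and of new values of $\hat Z_1,\hat Z_2,\hat Z_3$ at each time $2nT$. We require that, across this change,

- the quantity $\alpha(\omega^2\hat Z_1^2+\hat Z_2^2)$ does not increase;
- the wave $(\hat W^1,\hat W^2)$ is unchanged, and $\hat Z_3$ is chosen so that the boundary condition still holds.

Two rules will be used. The *reset* sets $\hat Z_1=\hat Z_2=0$. The *rescaling*, available when $\alpha_n$ is nondecreasing, multiplies $\hat Z_1$ and $\hat Z_2$ by $\alpha_{n-1}/\alpha_n$. With fixed gains, the rescaling gives exactly the algorithm of [2].

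We measure the error by
$$E_n^2=\|q_n'-q'\|^2+\|\hat W^2\|^2+\alpha_n(\omega^2\hat Z_1^2+\hat Z_2^2),$$
evaluated at time $2nT$ after the change. This is twice the Lyapunov function of [2].

Subtract from the observer the true trajectory $(w,w_t,y,y')$, run alternately forward and backward, and put $\tilde Z_3=\hat Z_3-\int_0^tY$. The error $(\tilde W,\tilde Z)$ solves (2) with $Y=0$. In a forward sweep, with time counted from its start, d'Alembert's formula gives a function $f$ such that
$$\tilde W^1_x=\tfrac12\big(f(t+x)+f(t+2-x)\big),\qquad \tilde W^2=\tfrac12\big(f(t+x)-f(t+2-x)\big).$$
The condition at $x=0$ holds initially, so it is equivalent to its time derivative $\tilde W^2(t,0)=\alpha\tilde Z_2$. Setting $z=\tilde Z_1$, $v=\alpha\tilde Z_2$ and $\zeta=\alpha\omega z$, we obtain

$$f(t+2)=f(t)-2v(t),\qquad v'=\alpha(f-v)-\omega\zeta,\qquad \zeta'=\omega v-\beta\zeta .\tag{3}$$

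Solving in steps of length 2 gives a unique solution for each initial state $X=(f|_{(0,2)},v(0),\zeta(0))$ in $L^2(0,2)\times\mathbb R^2$. The energy norm on this space is
$$\|X\|_\alpha^2=\tfrac12\|f\|_{L^2(0,2)}^2+\alpha^{-1}\big(v(0)^2+\zeta(0)^2\big).$$

Write $\Psi X=z|_{(0,T)}$ and $P(s)=(s+\alpha)(s+\beta)+\omega^2$. By (3), $z\in H^2(0,T)$ and

$$v=\alpha(z'+\beta z),\qquad P(\partial)z=f .\tag{4}$$

Two integrations by parts give, for $\tau\le T$ and $\psi\in H^2(0,\tau)$,

$$\int_0^\tau\psi f=\Big[\frac{\psi v}{\alpha}+(\alpha\psi-\psi')z\Big]_0^\tau+\int_0^\tau z\,P(-\partial)\psi .\tag{5}$$

The following structure is standard for back-and-forth observers (see [4,5]).

**Proposition 1.** *One iteration acts on the error by $M=I-G$, where $G=2\alpha\beta\omega^2\Psi^*\Psi$ and $0\le G\le I$. Moreover,*
$$\|MX\|_\alpha^2\le\|X\|_\alpha^2-D(X),\qquad D(X):=\langle GX,X\rangle_\alpha=2\alpha\beta\omega^2\|z\|^2_{L^2(0,T)} .$$

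*Proof.* Let $X(t)=(f(t+\cdot),v(t),\zeta(t))$ and $SX=X(T)$. From (3) we get $\frac{d}{dt}\|X(t)\|_\alpha^2=-2\alpha\beta\omega^2z^2$. Hence $S^*S=I-G$.

The backward sweep is $JSJ$, where $J(f,v,\zeta)=(f(2-\cdot),-v,\zeta)$ reverses the velocities. For two solutions of (3),
$$\langle X_1(t),JX_2(T-t)\rangle_\alpha=\frac12\int_t^{t+2}f_1(x)f_2(T+2-x)\,dx+\frac{\zeta_1(t)\zeta_2(T-t)-v_1(t)v_2(T-t)}{\alpha}.$$
The first term has derivative $f_1(t)v_2(T-t)-v_1(t)f_2(T-t)$, and the second has the opposite derivative. Thus $JSJ=S^*$. It follows that $M=S^*S$ and $\|MX\|_\alpha\le\|SX\|_\alpha$. ∎

For a given strategy, let $X_n$ be the error at the start of iteration $n$ and $f_n$ its first component. Put $D_n=D(X_n)$, computed with the gains of that iteration, and $F_n=f_n-f_0$. Then $E_n=\|X_n\|_{\alpha_n}$, $E_0=\|q'\|$, and for $0<x<1$,

$$f_0(x)=f_0(2-x)=-q'(x),\qquad q_n'(x)=\tfrac12\big(F_n(x)+F_n(2-x)\big).\tag{6}$$

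We have $D_n\le E_n^2-E_{n+1}^2$. The Cauchy–Schwarz inequality, applied either at once or on dyadic blocks, gives

$$\sum_{j<n}D_j^{1/2}\le\sqrt n\,E_0,\qquad\quad \sum_{j<n}D_j^{1/2}\le E_0+\sum_{i\ge0,\ 2^i<n}2^{i/2}E_{2^i}.\tag{7}$$

## 3. Gain design

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $T$ and $\omega$.

### 3.1 Regularity of one iteration

Let $\mathcal C$ be the space of states $(p,a,b)$ such that
$$p\in H^2(0,2),\qquad 2a=p(0)-p(2),\qquad\text{and, when }T=2,\quad p(2)=0 .$$
This space does not depend on the gains.

**Proposition 2.** *For all $\alpha,\beta>0$ and every state $X$, we have $GX\in\mathcal C$. Its first component $h$ satisfies*

$$\|h'\|\le\sqrt2\,m|\omega|\,D(X)^{1/2},\tag{8}$$

$$\alpha\beta\|h\|+(\alpha+\beta)\|h'\|+\|h''\|\le C\sqrt{\alpha\beta}\,D(X)^{1/2}.\tag{9}$$

*Proof.* Let $Q(s)=P(s)-2\alpha(s+\beta)$. The roots of $P$ have negative real parts, and
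$$|P(i\xi)|^2-|Q(i\xi)|^2=4\alpha\beta\omega^2\qquad(\xi\in\mathbb R).$$
Hence $|Q/P|\le1$ for $\operatorname{Re}s\ge0$.

We compute $\Psi^*g$ for $g\in L^2(0,T)$. Let $U(t)=g(T-t)$, extended by zero. Let $\chi\in H^2(\mathbb R)$ be the function vanishing for $t\le0$ whose Laplace transform is

$$\mathcal L\chi(s)=\frac{\mathcal LU(s)}{P(s)}\sum_{k=0}^{m-1}\Big(e^{-2s}\frac{Q(s)}{P(s)}\Big)^k .\tag{10}$$

Since $2m\ge T$, we have $P(\partial)\chi-Q(\partial)\chi(\cdot-2)=U$ on $(0,T)$. Put $\varphi(t)=\chi(T-t)$ and $\psi=\varphi-\varphi(\cdot+2)$. Both vanish on $[T,\infty)$, and
$$P(-\partial)\psi+2\alpha(\beta-\partial)\varphi(\cdot+2)=g\quad\text{on }(0,T).$$

For any solution of (3), the delay relation followed by (4) and (5) gives
$$\int_0^2\varphi f=\int_0^T\psi f+2\int_0^T\varphi(t+2)v(t)\,dt=\int_0^Tgz-\frac{\psi(0)v(0)}{\alpha}-c_gz(0),$$
where $c_g=\alpha\psi(0)-\psi'(0)+2\alpha\varphi(2)$. Therefore
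$$\Psi^*g=\big(2\varphi|_{(0,2)},\ \varphi(0)-\varphi(2),\ c_g/\omega\big)\in\mathcal C .$$

On the imaginary axis, $|P(i\xi)|\ge(\alpha+\beta)|\xi|$. On the line $\operatorname{Re}s=2|\omega|$,
$$|P(s)|\ge\tfrac34|s+\alpha||s+\beta|\ge\tfrac34\max(\alpha\beta,|s|^2).$$
Apply Plancherel's theorem to (10) on these two lines. With norms taken on $(0,T)$, this yields
$$(\alpha+\beta)\|\varphi'\|\le m\|g\|,\qquad \alpha\beta\|\varphi\|+\|\varphi''\|\le 3m\,e^{2|\omega|T}\|g\| .$$

Finally take $g=2\alpha\beta\omega^2\Psi X$. Then $h=2\varphi|_{(0,2)}$ and $\|g\|=|\omega|\sqrt{2\alpha\beta}\,D(X)^{1/2}$. This gives (9), and also (8) because $2\sqrt{\alpha\beta}\le\alpha+\beta$. ∎

### 3.2 Lower bounds

**Theorem 1.** *The following hold for every strategy, including strategies chosen with knowledge of $q$.*

*(i) For all $q\in H^1_0$ and $n\ge0$,*
$$\|q_n'-q'\|\ge\|q'\|-m|\omega|\sqrt n\,\|q\| .$$

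*(ii) If $n\ge1$, $k=\lceil 2m|\omega|\sqrt n/\pi\rceil$ and $q(x)=\sin k\pi x$, then*
$$E_n\ge\|q_n'-q'\|\ge\frac{\|q''\|}{4m|\omega|\sqrt n+2\pi}.$$

*(iii) If $T=2$ and $q\in H^2\cap H^1_0$, then*
$$\limsup_{n\to\infty}\,n^{1/4}E_n\ge\frac{|q'(0)|}{6|\omega|^{1/2}} .$$

*Proof of Theorem 1.* Reinitialization does not affect the first component of the state. Thus $F_n=-\sum_{j<n}h_j$, where $h_j$ is the function of Proposition 2 at iteration $j$. By (6) and (8),

$$\|q_n''\|\le\frac{\|F_n'\|}{\sqrt2}\le m|\omega|\sum_{j<n}D_j^{1/2}.\tag{11}$$

By (7), the right side is at most $m|\omega|\sqrt n\,\|q'\|$. Since $q$ vanishes at both ends,
$$\|q'\|^2=\langle q'-q_n',q'\rangle-\langle q_n'',q\rangle\le\|q'\|\big(\|q'-q_n'\|+m|\omega|\sqrt n\,\|q\|\big).$$
This proves (i). For the source in (ii), it gives $\|q_n'-q'\|\ge\|q'\|/2=\|q''\|/(2k\pi)$, and (ii) follows.

For (iii), we may assume that $L=\limsup n^{1/4}E_n$ is finite. When $T=2$ every $h_j$ vanishes at 2, so $f_n(2)=-q'(0)$ for all $n$. The trace inequality on $(0,2)$ and (11) give
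$$|q'(0)|^2\le\tfrac12\|f_n\|^2+2\|f_n\|\|f_n'\|\le E_n^2+2\sqrt2\,E_n\|f_0'\|+4|\omega|E_n\sum_{j<n}D_j^{1/2}.$$
The second inequality in (7) shows that $\limsup n^{-1/4}\sum_{j<n}D_j^{1/2}\le L/(1-2^{-1/4})\le 7L$. Letting $n\to\infty$, we obtain $|q'(0)|^2\le28|\omega|L^2$. ∎

### 3.3 Asymptotic analysis

We now attain these bounds. For an integer $R\ge2$, divide the iterations into consecutive blocks $k=0,1,\dots$ of lengths $R^{2k+4}$. The strategy $\mathcal S_R$ uses
$$\alpha_n=\beta_n=R^k\quad\text{throughout block }k,$$
together with the rescaling rule. Its gains are of order $\sqrt n$. They depend neither on the source nor on the total number of iterations.

For $q=\sum_{k\ge1} c_k\sin k\pi x$, write $\tau_q(\mu)=\big(\sum_{k>\mu}k^2c_k^2\big)^{1/2}$.

**Theorem 2.** *There is an integer $R=R(T,\omega)$ for which the following hold.*

*(i) With the strategy $\mathcal S_R$, for all $q\in H^2\cap H^1_0$ and $n\ge1$,*
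$$E_n\le Cn^{-1/2}\|q''\|\quad\text{if }T>2,\qquad\quad E_n\le Cn^{-1/4}\|q''\|\quad\text{if }T=2 .$$

*(ii) Let $T>2$, $0<r<1$ and $q\in H^1_0$. The following are equivalent:*

- *some strategy, possibly depending on $q$, gives $E_n=O(n^{-r/2})$;*
- *$\mathcal S_R$ gives $E_n=O(n^{-r/2})$;*
- *$\tau_q(\mu)=O(\mu^{-r})$ as $\mu\to\infty$.*

The proof rests on an estimate that is uniform in the size of the gains. For $X=(p,a,b)\in\mathcal C$, put
$$N_{\alpha,\mu}(X)=\|X\|_\alpha+\mu^{-2}\|p''\| .$$

**Proposition 3.** *Let $\gamma,\kappa\ge1$ and $\gamma/\kappa\le\alpha,\beta\le\kappa\gamma$. Let $n\ge1$, $\lambda=(n\gamma^2)^{1/4}$ and $\gamma\le\mu\le\lambda$. For every $X\in\mathcal C$, we have $M^nX\in\mathcal C$ and*
$$N_{\alpha,\lambda}(M^nX)\le C_0\,(\mu/\lambda)^{5/4}\,N_{\alpha,\mu}(X),$$
*where $C_0$ depends only on $T,\omega,\kappa$.*

*Proof.* In this proof, constants may also depend on $\kappa$. Proposition 2 shows that $M^nX\in\mathcal C$.

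On a fixed bounded interval, the usual interpolation inequalities give, for $\phi\in H^2$ and $\nu\ge1$,

$$\nu\|\phi'\|+\nu^{3/2}\|\phi\|_\infty+\nu^{1/2}\|\phi'\|_\infty\le C\big(\|\phi''\|+\nu^2\|\phi\|\big).\tag{12}$$

If $\nu\ge\gamma$, we may replace $\|\phi''\|$ by $\|P(\partial)\phi\|$ in (12). Indeed,
$$\|\phi''\|\le\|P(\partial)\phi\|+C\gamma\|\phi'\|+C\gamma^2\|\phi\|,$$
and the middle term is absorbed by using (12) with a large fixed multiple of $\gamma$ as parameter.

*Step 1: a duality estimate.* Write $X=(p,a,b)$ and $A=N_{\alpha,\mu}(X)$. Let $X_*$ be an arbitrary state, with trajectory $(f,v,\zeta)$ and output $z=\Psi X_*$. Put $B=\|X_*\|_\alpha+\lambda^2\|z\|$. We show that

$$|\langle X,X_*\rangle_\alpha|\le C(\mu/\lambda)^{5/4}AB .\tag{13}$$

Since the energy decreases, $\|f\|_{L^2(0,T)}^2\le2m\|X_*\|_\alpha^2$. By (4) and (12) with $\nu=\lambda$,
$$\|z\|\le\lambda^{-2}B,\qquad\|z'\|\le C\lambda^{-1}B,\qquad\|z\|_\infty\le C\lambda^{-3/2}B .$$
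By (12) with $\nu=\mu$ and the definition of the norm,
$$\|p\|_\infty+|b|\le C\mu^{1/2}A,\qquad\|p'\|_\infty\le C\mu^{3/2}A,\qquad\|P(-\partial)p\|\le C\mu^2A .$$
Formula (5) and the relation $2a=p(0)-p(2)$ give
$$2\langle X,X_*\rangle_\alpha=p(2)\frac{v(2)-v(0)}{\alpha}+\big[(\alpha p-p')z\big]_0^2+2\omega b\,z(0)+\int_0^2z\,P(-\partial)p .$$
The last three terms are bounded by $C(\mu/\lambda)^{3/2}AB$. The first term vanishes if $T=2$.

If $T>2$, consider $d(t)=z(t+2)-z(t)$ on $(0,T-2)$. By (3) and (4), $P(\partial)d=-2\alpha(z'+\beta z)$. With $\nu=(\gamma\lambda)^{1/2}\ge\gamma$, it follows that
$$\|P(\partial)d\|+\nu^2\|d\|\le C\gamma\lambda^{-1}B .$$
Using (12) on $(0,T-2)$, we find
$$\frac{|v(2)-v(0)|}{\alpha}=|d'(0)+\beta d(0)|\le C\nu^{-1/2}\gamma\lambda^{-1}B=C\gamma^{3/4}\lambda^{-5/4}B .$$
Since $|p(2)|\le C\mu^{1/2}A$ and $\gamma\le\mu$, this proves (13).

*Step 2: decay of the energy.* Take $X_*=M^{2n}X$, so that $\langle X,X_*\rangle_\alpha=\|M^nX\|_\alpha^2$. As $x(1-x)^{2n}\le1/(2n)$ on $[0,1]$, the spectral theorem gives $D(X_*)\le\|M^nX\|_\alpha^2/(2n)$. Since $\lambda^2=\gamma\sqrt n$,
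$$B\le\|X_*\|_\alpha+C\sqrt n\,D(X_*)^{1/2}\le C\|M^nX\|_\alpha .$$
Thus (13) yields $\|M^nX\|_\alpha\le C(\mu/\lambda)^{5/4}A$.

*Step 3: the second derivative.* Let $n_0=\mu^4/\gamma^2\ge1$. For every integer $j\ge1$,
$$\|M^jX\|_\alpha\le C(n_0/j)^{5/16}A .$$
For $j\ge n_0$ this is Step 2 with $j$ in place of $n$. For $j<n_0$ it holds because $M$ is a contraction. Since $5/16<1/2$, the dyadic argument of (7) gives
$$\sum_{j<n}D(M^jX)^{1/2}\le C\sqrt n\,(n_0/n)^{5/16}A=C\sqrt n\,(\mu/\lambda)^{5/4}A .$$
By (9), the second derivative of the first component of $M^nX$ has norm at most
$$\mu^2A+C\gamma\sqrt n\,(\mu/\lambda)^{5/4}A\le C\lambda^2(\mu/\lambda)^{5/4}A .\qquad∎$$

The initial error need not belong to $\mathcal C$, so we approximate it. We say that $f_0$ has *order $r$ with constant $K$* if $\|f_0\|\le K$ and, for every $\mu\ge1$, there is a state $(p_\mu,0,0)\in\mathcal C$ with

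$$\|f_0-p_\mu\|+\mu^{-2}\|p_\mu''\|\le K\mu^{-r}.\tag{14}$$

**Proposition 4.** *If $q\in H^2\cap H^1_0$, then $f_0$ has order $1$ when $T>2$ and order $1/2$ when $T=2$, with $K=C\|q''\|$. If $T>2$, $0<r<1$ and $\tau_q(\mu)=O(\mu^{-r})$, then $f_0$ has order $r$.*

*Proof.* By (6), $f_0(x)=-\sum k\pi c_k\cos k\pi x$ on $(0,2)$. Let $f^\mu$ be the partial sum over $k\le\mu$. Then $f^\mu(0)=f^\mu(2)$. For $q\in H^2\cap H^1_0$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\mu\|f_0-f^\mu\|+\mu^{-1}\|(f^\mu)''\|+\sum_k k|c_k|\le C\|q''\| .\tag{15}$$

When $T>2$, take $p_\mu=f^\mu$. This choice also proves the last assertion, since $\tau_q(\mu)=O(\mu^{-r})$ implies $\|(f^\mu)''\|=O(\mu^{2-r})$ by dyadic summation.

When $T=2$, fix a smooth function $\rho$ with $\rho(0)=1$ and $\rho=0$ on $[1,\infty)$, and take
$$p_\mu(x)=f^\mu(x)-f^\mu(0)\big(\rho(\mu x)+\rho(\mu(2-x))\big).$$
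This function vanishes at 0 and 2. By (15), the correction contributes at most $C\mu^{-1/2}\|q''\|$ to the left side of (14). ∎

*Proof of Theorem 2.* Let $C_0$ be the constant of Proposition 3 for $\kappa=1$, and fix an integer $R\ge\max(2,C_0^8)$. Write $N_k=N_{R^k,R^k}$, and let $\mathcal B_k$ be the operator of block $k$. In the coordinates $(f,v,\zeta)$ the rescaling is the identity, and $\|X\|_\alpha$ is nonincreasing in $\alpha$.

Apply Proposition 3 with $\gamma=\mu=R^k$ and $n=R^{2k+4}$, so that $\lambda=R^{k+1}$. We get

$$N_{k+1}(\mathcal B_kX)\le C_0R^{-5/4}N_k(X)\le R^{-9/8}N_k(X),\qquad X\in\mathcal C .\tag{16}$$

We also need to control a state of frequency $R^j$ during the blocks that precede block $j$. Let $X=(p,0,0)\in\mathcal C$. Its energy norm never exceeds $\|p\|$ along the iterations. By (9) and the Cauchy–Schwarz inequality, block $k$ changes the second derivative of the first component by at most
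$$CR^k\big(R^{2k+4}\big)^{1/2}\|p\|=CR^{2k+2}\|p\|$$
in $L^2$. Summing over $k<j$ gives

$$N_j(\mathcal B_{j-1}\cdots\mathcal B_0X)\le CN_j(X).\tag{17}$$

Suppose now that $f_0$ has order $r\in(0,1]$ with constant $K$. Define
$$X^0=(p_1,0,0),\qquad X^j=(p_{R^j}-p_{R^{j-1}},0,0)\quad(j\ge1).$$
By (14), $N_j(X^j)\le2RK\,R^{-jr}$, and $X_0-\sum_{j\le k}X^j$ has energy norm at most $KR^{-kr}$. Apply (17) to $X^j$ up to the start of block $j$, and (16) afterwards. The error at the start of block $k$ is then at most
$$KR^{-kr}+CK\sum_{j=0}^kR^{-9(k-j)/8}R^{-jr}\le CKR^{-kr}.$$
The sequence $E_n$ is nonincreasing, and every $n$ in block $k$ satisfies $n\le2R^{2k+4}$. Hence $E_n\le CKn^{-r/2}$ for $n\ge1$.

With Proposition 4, this proves (i). It also proves that the third condition in (ii) implies the second, which clearly implies the first.

Finally, suppose that some strategy gives $E_n=O(n^{-r/2})$ with $0<r<1$. By (7) and (11), $\|q_n''\|=O(n^{(1-r)/2})$. The part of the cosine series of $q_n'$ with indices above $\mu$ has norm at most $\|q_n''\|/(\pi\mu)$. Therefore
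$$\tau_q(\mu)\le C\big(E_n+\mu^{-1}\|q_n''\|\big),$$
and the choice $n=\lceil\mu^2\rceil$ gives $\tau_q(\mu)=O(\mu^{-r})$. ∎

For comparison, the same estimates give the rates of the original algorithm.

**Proposition 5.** *Consider the algorithm of [2], with fixed gains and $q\in H^2\cap H^1_0$. Here constants may also depend on the gains.*

*(i) If $T>2$, then $E_n\le Cn^{-1/4}\|q''\|$. For each $n\ge1$, some nonzero source satisfies $\|q_n'-q'\|\ge cn^{-1/4}\|q''\|$.*

*(ii) If $T=2$, then $E_n\le Cn^{-1/8}\|q''\|$. If also $q'(0)\ne0$, then $\liminf n^{1/8}E_n>0$.*

*Proof.* Use Proposition 3 with $\gamma=1$ and $\lambda=n^{1/4}$. If $f_0$ has order $r\le1$, decompose it as in the last proof, at the scales $2^j\le\lambda$. This gives
$$E_n\le CK\lambda^{-r}+CK\sum_{1\le2^j\le\lambda}(2^j/\lambda)^{5/4}2^{-jr}\le CKn^{-r/4}.$$
Both upper bounds now follow from Proposition 4.

For the lower bound in (i), fix a nonzero $\eta\in C_c^\infty(0,1)$. For $\mu\ge1$, put $\eta_\mu(x)=\eta(\mu x)$ and $q=\eta_\mu'$. By (6), (7) and (9), $\|q_n'''\|\le C\sqrt n\,\|q'\|$. Hence
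$$|\langle q_n',q'\rangle|=|\langle q_n''',\eta_\mu\rangle|\le C\sqrt n\,\mu^{-2}\|q'\|^2 .$$
If $\mu$ is a large fixed multiple of $n^{1/4}$, then $\|q_n'-q'\|\ge\|q'\|/2\ge c\mu^{-1}\|q''\|$.

For the lower bound in (ii), let constants depend on $q$ as well. By the upper bound, (7) and (9), $\|F_n''\|\le Cn^{3/8}=C\lambda^{3/2}$. By (15), the function $\phi_n=f^\lambda+F_n$ satisfies
$$\|\phi_n\|\le\sqrt2E_n+C\lambda^{-1},\qquad\|\phi_n''\|\le C\lambda^{3/2},\qquad\phi_n(2)=f^\lambda(2)\to-q'(0).$$
Inequality (12) with $\nu=L\lambda$, where $L\ge1$, gives
$$|q'(0)|\le CL^{-3/2}+CL^{1/2}\liminf n^{1/8}E_n .$$
Taking $L$ large finishes the proof. ∎

### 3.4 Convergent sequences of gains

For a sequence of gains and an integer $l\ge1$, set
$$\theta_n(l)=\frac{\alpha_n\beta_n}{(l+\alpha_n)^2(l+\beta_n)^2}.$$

**Theorem 3.** *Let the positive gains $(\alpha_n,\beta_n)$ be prescribed independently of $q$.*

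*(i) If $\sum\theta_n(1)<\infty$, there is a nonzero $q\in C_c^\infty(0,1)$ such that $\|q_n'-q'\|\ge\|q'\|/2$ for all $n$ and for every strategy using these gains.*

*(ii) If $\sum\theta_n(1)=\infty$ and the reset rule is used, then $E_n\to0$ for every $q\in H^1_0$.*

*Proof of Theorem 3.* Divide $(0,2)$ into $l$ equal cells. Let $V_l$ be the space of functions, not necessarily continuous, that are affine on each cell, and let $d_l$ denote the $L^2$ distance to $V_l$. For $h\in H^2$, Poincaré's inequality gives $d_l(h)\le Cl^{-i}\|h^{(i)}\|$ for $i=0,1,2$. So (9) implies $d_l(h_j)\le C\theta_j(l)^{1/2}D_j^{1/2}$, and for $k\le n$,

$$d_l(f_n-f_k)\le C\Big(\sum_{j<n}\theta_j(l)\Big)^{1/2}\Big(\sum_{j\ge k}D_j\Big)^{1/2}.\tag{18}$$

*(i)* By dominated convergence, $\sum_j\theta_j(l)\to0$ as $l\to\infty$. Also $\sum_jD_j\le\|f_0\|^2/2$. By (18), we can fix $l$ so that $d_l(F_n)\le\|f_0\|/2$ for all $n$, all sources and all strategies using these gains.

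The condition $f_0\perp V_l$ imposes finitely many linear constraints on $q$, so it holds for some nonzero $q\in C_c^\infty(0,1)$. For this source, $|\langle F_n,f_0\rangle|\le\|f_0\|^2/2$. By (6), this reads $|\langle q_n',q'\rangle|\le\|q'\|^2/2$, which proves (i).

*(ii)* We first bound the dissipation from below. Let $p$ be the orthogonal projection of $f_n$ onto $V_l$, and let $\psi(x)=\sin^2(\pi lx/2)\,p(x)$. Then $\psi\in H_0^2(0,2)$. Scaling on each cell gives
$$\langle\psi,p\rangle\ge c\|p\|^2,\qquad\|\psi^{(i)}\|\le Cl^i\|p\|\quad(i=0,1,2).$$
By (5), $|\langle\psi,f_n\rangle|\le C(l+\alpha_n)(l+\beta_n)\|\Psi X_n\|\,\|p\|$. Consequently,

$$\|f_n\|\le Cd_l(f_n)+C\big(D_n/\theta_n(l)\big)^{1/2}.\tag{19}$$

Let $l_n$ be the least integer $l\ge1$ with $\sum_{j<n}\theta_j(l)\le1$. This sequence is nondecreasing. It tends to infinity because $\theta_j(l)\ge l^{-4}\theta_j(1)$.

For fixed $k$ we have $d_{l_n}(f_k)\to0$, so (18) gives
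$$\limsup_{n\to\infty}d_{l_n}(f_n)\le C\Big(\sum_{j\ge k}D_j\Big)^{1/2}.$$
Letting $k\to\infty$ shows that $d_{l_n}(f_n)\to0$.

Under the reset rule, $\|f_n\|=\sqrt2E_n$ is nonincreasing. Suppose that its limit is positive. Then (19) gives $D_n\ge\delta\,\theta_n(l_n)$ for some $\delta>0$ and all large $n$. Hence $\sum_n\theta_n(l_n)<\infty$.

For $j<n$ we have $\theta_j(l_n)\le\theta_j(l_j)$, so dominated convergence gives $\sum_{j<n}\theta_j(l_n)\to0$. On the other hand, once $l_n\ge2$, its minimality gives
$$\sum_{j<n}\theta_j(l_n)\ge\frac1{16}\sum_{j<n}\theta_j(l_n-1)>\frac1{16}.$$
This contradiction proves (ii). ∎

Theorems 1–3 and Proposition 5 together prove Claim 1.

## 4. Examples and comments

**Power gains.** Take $\alpha_n=\beta_n=(n+1)^a$ with the reset rule. By Theorem 3, every source is recovered if and only if $|a|\le1/2$. The growth $\sqrt n$ used in Theorem 2 is thus the fastest power growth of equal gains that is compatible with convergence for all sources.

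**The source simulated in [2].** The source $q=x-x^2$ has $q'(0)=1$. At $T=2$, its error $E_n$ has exact order $n^{-1/8}$ for any fixed gains, and no strategy makes it $o(n^{-1/4})$. For every $T>2$, the strategy $\mathcal S_R$ makes it $O(n^{-1/2})$.

**Scope.** The lower bounds concern the observer (2), with the same gains in both sweeps of an iteration. They do not limit all reconstruction methods: for exact data, $q'=y''+\omega^2y$ on $(0,1)$, a formula that requires two differentiations of the measurement. We have not considered noise or optimized $R$.

For $T>2$, the sharp lower bound holds at every $n$ and for the source error itself. For $T=2$, the bound $n^{-1/4}$ is proved for the full error $E_n$ and along a subsequence. We do not know whether gains tailored to one prescribed value of $n$ can do better at that value.
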